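# A Sharp Threshold for the Asymptotic Optimality of Uncoded Binary Signaling in a Many Sensor Gaussian MAC Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sensors that observe an i.i.d. binary source through independent binary symmetric channels. They transmit over a Gaussian multiple access channel (MAC) under individual energy constraints and without feedback. We ask whether coding across source samples can improve on sending one binary constellation point per sample. We answer this in the limit of many sensors at a fixed received signal to noise ratio (SNR), allowing any block length and bandwidth. For identical sensors with correlation $\rho$ to the source, uncoded signaling minimizes the limiting bit error probability at every SNR if and only if $\rho^2\le 1/2$. For a uniform source, this means a crossover probability of at least $(2-\sqrt2)/4\approx0.146$. For better sensors, the optimal high SNR coding gain is finite and equals $\max_k k\rho^{2k-2}$. We also give the criterion and the gain for finitely many sensor types. Finally, for unrestricted bandwidth, we determine the limiting optimal mutual information at every SNR.

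**Index Terms:** Distributed detection, wireless sensor networks, multiple access channel, binary signaling, uncoded transmission, joint source-channel coding, error probability.

## I. Introduction

A sensor network that monitors an event usually does so repeatedly, so each sensor collects a stream of noisy observations. It can transmit each observation as it arrives, or it can wait and encode a long block. In this paper, we study how much is gained by waiting.

Sardellitti, Takahara and Alajaji [1] found the optimal one dimensional binary constellations for two sensors that observe a binary source through binary symmetric channels and share a Gaussian MAC. Rotated constellations were studied in [2]. Both works send one source sample at a time. For a single perfect sensor this restriction is costly, since block codes drive the error probability to zero with finite energy per sample. In a network there is a competing effect. The signals add coherently only to the extent that they agree, and an encoder that is sensitive to every source bit is also sensitive to every observation error.

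With block coding, the model becomes a joint source-channel version of the CEO problem [3]. Previous optimality results for uncoded transmission in such networks mostly concern Gaussian sources under squared error. For example, [4] treats a symmetric sensor network, [5] a bivariate source, and [6] a class of matched vector problems. For non-Gaussian sources, [7] gives bounds for continuous sources in Gaussian observation noise, while [8] gives achievability conditions that cover discrete sources. The standard converse technique, used in [4] and [5], bounds the received energy by maximal correlation [9] and then compares capacity with a rate-distortion function. For a binary source, this bound becomes vacuous above a fixed SNR and does not match uncoded signaling.

We prove a lower bound on the error probability that holds for every code and every number of sensors. It is informative when the total transmitted energy per sample is small, which is the situation in a large network operating at a fixed error probability. The problem then splits into two cases. In Case A, the bound is asymptotically attained by uncoded signaling at every SNR. In Case B, coding helps, and the bound gives the exact high SNR gain. To our knowledge, neither the threshold between the cases nor this gain has been identified before.

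Several of our tools are standard. We expand the encoders in an orthogonal basis, as in [9]; related spectral arguments for distributed coding appear in [10] and [11]. For identical sensors, the quantity that governs the answer is the total stable influence from the analysis of Boolean functions [12]. We also use the genie argument behind the single user bound of multiuser detection [13], and the parity codes of Sourlas [14].

Section II describes the model. Section III summarizes the results, and Section IV proves them. Section V gives numerical values, and Section VI discusses what remains open.

## II. System Model

### A. Source and Sensors

The source block $X=(X_1,\dots,X_n)$ has i.i.d. entries with $p_1\triangleq\Pr(X_j=1)\in(0,0.5]$. Let $p_0=1-p_1$ and $v=p_0p_1$. Sensor $s\in\{1,\dots,N\}$ observes the output $X^{(s)}$ of a memoryless binary symmetric channel with input $X$ and crossover probability $\epsilon_s\in(0,0.5)$. The $N$ channels are independent.

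Let $\chi(x)=(x-p_1)/\sqrt v$. Its values $-\sqrt{p_1/p_0}$ and $\sqrt{p_0/p_1}$ form the asymmetric constellation of [1]. Similarly, let $\chi_s$ be the increasing affine map that gives $X_j^{(s)}$ zero mean and unit variance. A direct calculation shows that

$$
\mathbb E\big[\chi_s(X^{(s)}_j)\mid X_j\big]=\rho_s\chi(X_j),\qquad
\rho_s^2=\frac{(1-2\epsilon_s)^2v}{(1-2\epsilon_s)^2v+\epsilon_s(1-\epsilon_s)},\tag{1}
$$

where $\rho_s\in(0,1)$ is the correlation between the sensor and the source.

### B. Channel Model

A code consists of integers $n,m\ge1$ and maps $f_s:\{0,1\}^n\to\mathbb R^m$ with $\mathbb E\|f_s(X^{(s)})\|^2\le nE_s$. The fusion center receives

$$
R=\sum_{s=1}^N f_s(X^{(s)})+Z,
$$

where $Z\sim\mathcal N(0,I_m)$ is independent of the source and observations. Thus the energies $E_s>0$ are measured in units of the noise variance. We write $E_{\rm tot}=\sum_sE_s$.

We call a scheme *uncoded* if $m=n$ and sensor $s$ sends $c_{s,j}\chi_s(X_j^{(s)})$ in slot $j$, for some constants $c_{s,j}$. Up to translation, this covers all one dimensional binary constellations, including ones that vary in time.

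### C. Maximum-a-Posteriori Detection

Each source bit is detected from $R$ by the maximum-a-posteriori (MAP) rule, and

$$
P_e\triangleq\frac1n\sum_{j=1}^n\Pr\big(\hat X_j(R)\ne X_j\big).
$$

Let $e(u)$ be the MAP error probability for detecting $X_1$ from the scalar observation $\sqrt u\,\chi(X_1)+Z_1$. Let $\bar e$ be the lower convex envelope of $e$ on $[0,\infty)$. For a uniform source, $\bar e(u)=e(u)=Q(\sqrt u)$, where $Q$ is the Gaussian tail function. Logarithms are natural, and $h$ denotes binary entropy.

### D. Large Networks

For an integer $L\ge1$ and $t>0$, the *$(L,t)$ network* replaces each sensor $s$ by $L$ sensors with independent errors, each with crossover probability $\epsilon_s$ and energy $tE_s/L^2$. Taking $N=1$ gives $L$ identical sensors. The factor $1/L^2$ keeps the coherently received SNR fixed, and $t$ sets its level.

Let $P_L^*(t)$ be the infimum of $P_e$ over all codes for this network, and let $I_L^*(t)$ be the supremum of $I(X;R)/n$. The optimization is done before $L\to\infty$, so the block length and bandwidth may be arbitrarily large compared with the number of sensors.

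## III. Summary of Main Results

Define the coherent SNR and a sequence of weighted moments by

$$
\gamma\triangleq\Big(\sum_s\rho_s\sqrt{E_s}\Big)^2,\qquad
\mu_k\triangleq\frac{\sum_s\rho_s^{2k-1}\sqrt{E_s}}{\sum_s\rho_s\sqrt{E_s}},\quad k\ge1.
$$

Let $\mathcal A$ be the set of sequences $a=(a_k)_{k\ge1}$ for which there exist $b_{sk}\ge0$ with

$$
0\le a_k\le\Big(\sum_s\rho_s^kb_{sk}\Big)^2\ \ \text{for all }k,\qquad
\sum_kb_{sk}^2\le E_s\ \ \text{for all }s.\tag{2}
$$

The coding gain will be shown to equal

$$
G\triangleq\frac1\gamma\sup_{a\in\mathcal A}\sum_kka_k.
$$

If all sensors have the same crossover probability $\epsilon$, and hence the same correlation $\rho$, then $G=\max_kk\rho^{2k-2}$. By (1), $\rho^2\le1/2$ is equivalent to $\epsilon\ge\epsilon^*$, where

$$
\epsilon^*\triangleq\frac12\left(1-\frac1{\sqrt{1+4p_0p_1}}\right).
$$

The two cases are defined in Table I, and the error probability results are given in Table II.

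**Table I: Case Characterization Conditions**

| Case | General condition | Equal crossover probabilities |
|---|---|---|
| A | $k\mu_k\le1$ for all $k$ | $\epsilon\ge\epsilon^*$ |
| B | $k\mu_k>1$ for some $k$ | $\epsilon<\epsilon^*$ |

**Table II: Error Probability as $L\to\infty$**

| Case | Gain | Best uncoded scheme | Best code |
|---|---|---|---|
| A | $G=1$ | $\bar e(t\gamma)$ | $\bar e(t\gamma)$ for every $t$ |
| B | $1<G<\infty$ | $\bar e(t\gamma)$ | $\bar e(t\gamma)^{G+o(1)}$ as $t\to\infty$ |

The gain in Case B is attained with one channel use per source sample. Both converses follow from the bound

$$
P_e\ge\bar e(G\gamma)-E_{\rm tot}^{1/3},
$$

which holds for every code in every finite network.

For mutual information, Theorem 7 gives $\lim_LI^*_L(t)$ for every $t$ in both cases. Theorem 8 shows exactly when uncoded signaling attains it.

## IV. Proof of Main Results

Theorem 1 separates the transmitted sum into a function of the source and a remainder of small energy. Propositions 2 and 3 describe $\mathcal A$ and $\bar e$. Theorem 4 gives the lower bound, which is matched by uncoded signaling in Theorem 5 and, in exponent, by parity codes in Theorem 6. Theorems 7 and 8 treat mutual information.

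For $S\subseteq\{1,\dots,n\}$, let $\chi_S(x)=\prod_{j\in S}\chi(x_j)$. These functions form an orthonormal basis under the source distribution. Hence any $g:\{0,1\}^n\to\mathbb R^m$ can be written as $g=\sum_S\hat g(S)\chi_S$. We define its *spectrum* by

$$
a_k=\frac1n\sum_{|S|=k}\|\hat g(S)\|^2,\qquad k\ge1.
$$

For the $(L,t)$ network, the set defined by (2) is $t\mathcal A$. One inclusion follows by adding the vectors $(b_{sk})_k$ of the $L$ copies and using the triangle inequality. The other follows by dividing each vector equally among the copies. This network therefore has coherent SNR $t\gamma$, the same $\mu_k$ and $G$, and total energy $tE_{\rm tot}/L$.

**Theorem 1.**

1. For any code, $R=g(X)+W+Z$, where the spectrum of $g$ lies in $\mathcal A$, $\mathbb E[W\mid X]=0$, and $\mathbb E\|W\|^2\le nE_{\rm tot}$. For an uncoded scheme, $a_k=0$ for $k\ge2$.
2. Let $g:\{0,1\}^n\to\mathbb R^m$ have zero mean and spectrum in $t\mathcal A$. Then the $(L,t)$ networks have codes with the same $n$ and $m$ for which the law of $(X,R)$ converges in total variation to that of $(X,g(X)+Z)$ as $L\to\infty$.

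*Proof:* Expand $f_s$ in the orthonormal basis $\prod_{j\in S}\chi_s(X_j^{(s)})$, with coefficients $\hat f_s(S)$. Let $g(X)=\mathbb E[\sum_sf_s\mid X]$ and $W=\sum_sf_s-g(X)$. By (1),

$$
\hat g(S)=\sum_s\rho_s^{|S|}\hat f_s(S).\tag{3}
$$

Put $b_{sk}^2=n^{-1}\sum_{|S|=k}\|\hat f_s(S)\|^2$. The triangle inequality and the energy constraints give (2). Since the sensors are conditionally independent given $X$,

$$
\mathbb E\|W\|^2=\sum_s\mathbb E\big\|f_s-\mathbb E[f_s\mid X]\big\|^2\le nE_{\rm tot}.
$$

An uncoded scheme has $\hat f_s(S)=0$ for $|S|\ge2$. This proves Statement 1.

For Statement 2, take $b_{sk}$ satisfying (2) with energies $tE_s$, and let $c_k=\sum_s\rho_s^kb_{sk}$. Give each copy of sensor $s$ the zero mean encoder with

$$
\hat f_s(S)=\frac{b_{sk}}{Lc_k}\,\hat g(S),\qquad |S|=k,
$$

where the coefficient is zero if $c_k=0$. Its energy per sample is at most $tE_s/L^2$, because $a_k\le c_k^2$. By (3), the conditional mean of the transmitted sum is $g(X)$. Translating a standard Gaussian vector by $w$ changes its law by at most $\|w\|/2$ in total variation. The distance between the two joint laws is therefore at most $\frac12\sqrt{ntE_{\rm tot}/L}$. ∎

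**Proposition 2.** Every $a\in\mathcal A$ satisfies

$$
\sum_k a_k/\mu_k\le\gamma.\tag{4}
$$

For each $k\ge2$ and small $\eta\ge0$, the set $\mathcal A$ contains a sequence supported on $\{1,k\}$ with

$$
a_1=\gamma(1-\eta\mu_k)+O(\eta^2),\qquad a_k=\eta\gamma\mu_k^2.\tag{5}
$$

Consequently, $G=1$ in Case A and $1<G<\infty$ in Case B. If $\rho_s=\rho$ for all $s$, then $G=\max_kk\rho^{2k-2}$, and Case A is equivalent to $\rho^2\le1/2$.

*Proof:* The Cauchy-Schwarz inequality gives

$$
a_k\le\Big(\sum_s\rho_s^{2k-1}\sqrt{E_s}\Big)\sum_s\frac{\rho_sb_{sk}^2}{\sqrt{E_s}}
=\sqrt\gamma\,\mu_k\sum_s\frac{\rho_sb_{sk}^2}{\sqrt{E_s}}.
$$

Dividing by $\mu_k$ and summing over $k$ yields (4). For (5), take

$$
b_{s1}=\sqrt{E_s(1-\eta\rho_s^{2k-2})},\qquad b_{sk}=\rho_s^{k-1}\sqrt{\eta E_s}.
$$

The choice $\eta=0$ shows that $G\ge1$, while (4) shows that $G\le\max_kk\mu_k<\infty$. Thus $G=1$ in Case A. If $k\mu_k>1$, then (5) gives

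$$
a_1+ka_k=\gamma+\eta\gamma\mu_k(k\mu_k-1)+O(\eta^2)>\gamma
$$

for small $\eta>0$, so $G>1$.

For equal correlations, $\mu_k=\rho^{2k-2}$. Putting all the energy on one index $k$ gives $a_k=\gamma\mu_k$, so the upper bound on $G$ is attained. The condition of Case A for $k=2$ is $\rho^2\le1/2$. It implies the other conditions because $k\le2^{k-1}$. ∎

**Proposition 3.** There is a finite $u_0\ge0$ such that $\bar e=e$ on $[u_0,\infty)$ and $\bar e$ is affine on $[0,u_0]$, with $\bar e(0)=p_1$. If $p_1=0.5$, then $u_0=0$. The function $\bar e$ is positive and strictly decreasing, and $-u^{-1}\ln\bar e(u)\to1/(8v)$ as $u\to\infty$.

*Proof:* See Appendix A. ∎

### A. Lower Bound on the Error Probability

The remainder $W$ has little energy per sample. However, over a long block it can carry many bits about the source, so it cannot simply be treated as noise. We give it to the receiver on a separate channel and bound its effect on an average bit.

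**Theorem 4.** For any network and any code, with $a$ the spectrum from Theorem 1,

$$
P_e\ \ge\ \bar e\Big(\sum_kka_k\Big)-E_{\rm tot}^{1/3}\ \ge\ \bar e(G\gamma)-E_{\rm tot}^{1/3}.
$$

*Proof:* We may assume $E_{\rm tot}<1$. Put $\delta=E_{\rm tot}^{1/3}$ and $\Gamma=\sum_kka_k$. Write $Z=Z'+Z''$, where $Z'$ and $Z''$ are independent Gaussian vectors with covariances $(1-\delta)I_m$ and $\delta I_m$. Then $R=U+V$, where

$$
U=g(X)+Z',\qquad V=W+Z''.
$$

First we bound the error of detectors that do not see $V$. For each $j$, write $g(X)=g_j^0+\chi(X_j)g_j$, where

$$
g_j=\sum_{S\ni j}\hat g(S)\chi_{S\setminus\{j\}}(X).
$$

Neither $g_j^0$ nor $g_j$ depends on $X_j$. If all other source bits are revealed, detecting $X_j$ from $U$ is the scalar problem with SNR $\|g_j\|^2/(1-\delta)$. Its MAP error probability is

$$
\pi_j=\mathbb E\left[e\left(\frac{\|g_j\|^2}{1-\delta}\right)\right].
$$

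Orthonormality gives $n^{-1}\sum_j\mathbb E\|g_j\|^2=\Gamma$. By Jensen's inequality,

$$
\frac1n\sum_j\pi_j\ge\bar e\left(\frac{\Gamma}{1-\delta}\right)\ge\bar e(\Gamma)-\frac\delta2.\tag{6}
$$

The last step follows from the convexity bound $\bar e(\Gamma)\le(1-\delta)\bar e(\Gamma/(1-\delta))+\delta p_1$.

Next we bound the value of $V$. Let $\iota_j=I(X_j;V\mid U,X_1,\dots,X_{j-1})$. Since $U$ and $V$ are conditionally independent given $X$,

$$
\sum_j\iota_j=I(X;V\mid U)\le I(X;V)\le I(W;V)\le\frac{\mathbb E\|W\|^2}{2\delta}\le\frac{nE_{\rm tot}}{2\delta}.\tag{7}
$$

Using independent randomness, draw $\tilde V_j$ from the conditional law of $V$ given $(U,X_1,\dots,X_{j-1})$. The relative entropy of the law of $(X_1,\dots,X_j,U,V)$ with respect to that of $(X_1,\dots,X_j,U,\tilde V_j)$ is exactly $\iota_j$. By Pinsker's inequality,

$$
\Pr\big(\hat X_j(U+V)\ne X_j\big)\ge\Pr\big(\hat X_j(U+\tilde V_j)\ne X_j\big)-\sqrt{\iota_j/2}.
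$$

The detector on the right uses only $U$, other source bits and independent randomness, so its error probability is at least $\pi_j$. Averaging over $j$ and applying (6), (7) and the concavity of the square root gives

$$
P_e\ge\bar e(\Gamma)-\frac\delta2-\sqrt{\frac{E_{\rm tot}}{4\delta}}=\bar e(\Gamma)-E_{\rm tot}^{1/3}.
$$

Finally, $\Gamma\le G\gamma$ because $a\in\mathcal A$. ∎

### B. Case A: $k\mu_k\le1$ for All $k$

**Theorem 5.** For every $t>0$, the infimum of $P_e$ over uncoded schemes for the $(L,t)$ network tends to $\bar e(t\gamma)$ as $L\to\infty$. In Case A, we also have

$$
\lim_{L\to\infty}P_L^*(t)=\bar e(t\gamma).
$$

*Proof:* Every uncoded scheme satisfies $\sum_kka_k=a_1\le t\gamma$. In Case A, every code satisfies $\sum_kka_k\le t\gamma$. In either situation, Theorem 4 gives

$$
P_e\ge\bar e(t\gamma)-(tE_{\rm tot}/L)^{1/3}.
$$

For achievability, let $u=\max(t\gamma,u_0)$. Let coordinate $j$ of $g(x)$ be $\sqrt u\,\chi(x_j)$ for $j\le\lfloor nt\gamma/u\rfloor$, and zero for the remaining $j\le n$. The spectrum of $g$ lies in $t\mathcal A$. By Proposition 3, the MAP error probability given $g(X)+Z$ tends to $\bar e(t\gamma)$ as $n\to\infty$. The encoders constructed from $g$ in Theorem 1 are uncoded. Letting $L\to\infty$ and then $n\to\infty$ completes the proof. ∎

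Thus, in Case A with $t\gamma\ge u_0$, it is asymptotically optimal for every sensor to send one fixed binary constellation at full power. Below $u_0$, the sensors skip a common fraction of the samples and spend their energy on the rest.

### C. Case B and High SNR Behaviour

For a sequence $a$ supported on $\{1,\dots,K\}$ and $n\ge K$, let $F_a(x)$ be the vector with coordinates

$$
\sqrt{na_k\Big/\tbinom nk}\ \chi_S(x),\qquad |S|=k,\quad 1\le k\le K.\tag{8}
$$

It has zero mean and spectrum $a$. For a uniform source its coordinates are scaled parities, as in [14]. We write $\xi(r)=\sum_ka_kr^k$.

**Theorem 6.** Let $P(t)$ denote either $\liminf_LP_L^*(t)$ or $\limsup_LP_L^*(t)$. For any network,

$$
\lim_{t\to\infty}-\frac1t\ln P(t)=\frac{G\gamma}{8v}.
$$

The same holds if only codes with $m=n$ are allowed. In particular, in Case B, $\limsup_LP_L^*(t)<\bar e(t\gamma)$ for all sufficiently large $t$.

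*Proof:* Theorem 4 gives $P(t)\ge\bar e(tG\gamma)$, so the converse follows from Proposition 3.

For achievability, fix $0<\Gamma'<G\gamma$. There are a finitely supported $a$ and $\eta>0$ with

$$
a_1>0,\qquad (1+\eta)a\in\mathcal A,\qquad \xi'(1)=\sum_kka_k>\Gamma'.
$$

To obtain them, truncate a nearly optimal choice of $b_{sk}$, move a little energy to $k=1$, and shrink the resulting sequence slightly.

Let $B$ be a matrix with $n$ rows and i.i.d. $\mathcal N(0,1/n)$ entries, and put $g=\sqrt t\,BF_a$. Entry $k$ of its spectrum is $ta_k$ times an average of squared column norms of $B$. Hence the spectrum lies in $t\mathcal A$ with probability tending to one as $n\to\infty$.

Let $r(x,x')=n^{-1}\sum_j\chi(x_j)\chi(x'_j)$ and $\mathcal T=\{x:|r(x,x)-1|\le n^{-1/4}\}$. Then $\Pr(X\in\mathcal T)\to1$. Given $g(X)+Z$, the decoder selects the $x\in\mathcal T$ whose codeword $g(x)$ is nearest.

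Only a fraction $O(1/n)$ of the $k$-tuples of indices contain a repetition. Therefore, uniformly in $x$ and $x'$,

$$
n^{-1}\langle F_a(x),F_a(x')\rangle=\xi(r(x,x'))+O(1/n).
$$

Suppose $x,x'\in\mathcal T$ differ in $\omega n$ positions. Then $r(x,x)+r(x',x')-2r(x,x')=\omega/v$, so $r(x,x')=1-\omega/(2v)+o(1)$. It follows that $\Delta\triangleq n^{-1}\|F_a(x)-F_a(x')\|^2$ is at least $\Delta_0(\omega)-o(1)$, uniformly, where

$$
\Delta_0(\omega)=\max\left\{\frac{a_1\omega}v,\ \ 2\xi(1)-2\xi\Big(1-\frac\omega{2v}\Big)\right\}.
$$

The first term comes from the coordinates with $|S|=1$ alone.

The squared distance $\|g(x)-g(x')\|^2$ is $t\Delta$ times a chi-squared variable with $n$ degrees of freedom. Averaged over $B$, the pairwise error probability is at most

$$
\mathbb E\,e^{-\|g(x)-g(x')\|^2/8}=(1+t\Delta/4)^{-n/2}.
$$

There are at most $e^{nh(\omega)}$ sequences at distance $\omega n$ from $x$. Let $\omega_t=e^{-t\Gamma'/(8v)}$. We claim that, for all large $t$,

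$$
h(\omega)<\tfrac12\ln\big(1+t\Delta_0(\omega)/4\big)\qquad\text{for }\omega_t\le\omega\le1.\tag{9}
$$

We use $h(\omega)\le\omega(1-\ln\omega)$, put $y=ta_1\omega/(4v)$, and consider three ranges.

1. If $\omega_t\le\omega\le t^{-2}$, the left side is at most $\omega(1+t\Gamma'/(8v))$. The right side is at least $(1-o(1))\,\omega t\xi'(1)/(8v)$, uniformly as $t\to\infty$, and $\xi'(1)>\Gamma'$.
2. If $\omega>t^{-2}$ and $y<4$, the left side is at most $\omega(1+2\ln t)$. The right side is at least $y/10$, which is larger for large $t$.
3. If $y\ge4$, the right side is at least $\frac12\ln5>\ln2$.

Fix $t$ for which (9) holds. By continuity, it holds with a uniform margin. The union bound then shows that the probability of more than $\omega_tn$ bit errors tends to zero as $n\to\infty$.

Hence some $n$ and $B$ give a map $g:\{0,1\}^n\to\mathbb R^n$ with spectrum in $t\mathcal A$ and bit error probability at most $2\omega_t$. Theorem 1 yields $\limsup_LP_L^*(t)\le2\omega_t$, using codes with $m=n$. Letting $\Gamma'\uparrow G\gamma$ proves the limit. The last assertion follows from Proposition 3, since $G>1$ in Case B. ∎

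### D. Mutual Information

For the scalar observation $Y_u=\sqrt u\,\chi(X_1)+Z_1$, define

$$
J(u)=I(X_1;Y_u),\qquad \kappa(u)=\mathbb E\big[\mathbb E[\chi(X_1)\mid Y_u]^2\big].
$$

The function $\kappa$ is continuous and nondecreasing, and its range is $[0,1)$. Moreover, $J'=(1-\kappa)/2$ by [15]. For $q\in[0,1]$, let

$$
\psi(q)=\sup_{u\ge0}\Big\{J(u)-\frac u2(1-q)\Big\},\qquad
\Psi(a,q)=\psi(q)+\frac12\sum_ka_k(1-q^k).
$$

The function $\psi$ is lower semicontinuous, and $\psi(1)=h(p_1)$. Since $J$ is concave,

$$
\psi(q)+\frac u2(1-q)\ge J(u),\tag{10}
$$

with equality at $q=\kappa(u)$. If $u>0$, this is the only point of equality.

**Theorem 7.** For any network and every $t>0$, with $n$ and $m$ unrestricted,

$$
\lim_{L\to\infty}I_L^*(t)=I^*(t)\triangleq\sup_{a\in t\mathcal A}\ \min_{0\le q\le1}\Psi(a,q).
$$

*Proof:* We use the following known fact [15], [16, Sec. IV]. Let $T$ and $T_0$ be jointly distributed, finitely valued random vectors, observed as $\sqrt\lambda\,T+Z$ and $\sqrt{\lambda_0}\,T_0+Z_0$ in independent standard Gaussian noise. The mutual information between $(T,T_0)$ and the observations is jointly concave in $(\lambda,\lambda_0)$. Its partial derivatives are half the minimum mean square errors (mmse) of $T$ and $T_0$, respectively.

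Comparing the value at $(1,0)$ with the tangent plane at $(0,1)$ gives

$$
I(T;T+Z)\le I(T_0;R_0)+\tfrac12\operatorname{mmse}(T\mid R_0)-\tfrac12\operatorname{mmse}(T_0\mid R_0),\tag{11}
$$

where $R_0=T_0+Z_0$.

Take any code for the $(L,t)$ network. Let $T=g(X)+W$, $T_0=\sqrt u\,(\chi(X_j))_{j\le n}$ and $q=\kappa(u)$. Then

$$
I(T_0;R_0)=nJ(u),\qquad \operatorname{mmse}(T_0\mid R_0)=nu(1-q).
$$

The posterior of $X$ given $R_0$ is a product distribution. Hence the variables $\mathbb E[\chi_S(X)\mid R_0]$ are orthogonal, with second moments $q^{|S|}$. Since $\mathbb E[W\mid X,R_0]=0$,

$$
\operatorname{mmse}(T\mid R_0)=n\sum_ka_k(1-q^k)+\mathbb E\|W\|^2.
$$

Now $I(X;R)\le I(T;T+Z)$, so (10) and (11) give

$$
\frac1nI(X;R)\le\Psi(a,q)+\frac{tE_{\rm tot}}{2L}.\tag{12}
$$

This holds for every $q<1$ by the choice of $u$. It also holds for $q=1$, because $\Psi(a,1)=h(p_1)$. This proves the converse.

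For achievability, take a finitely supported $a\in t\mathcal A$. Appendix B deduces from [17] that

$$
\liminf_{n\to\infty}\frac1nI(X;F_a(X)+Z)\ge\min_q\Psi(a,q).\tag{13}
$$

For each fixed $n$, Theorem 1 and the lower semicontinuity of mutual information give

$$
\liminf_LI_L^*(t)\ge n^{-1}I(X;F_a(X)+Z).
$$

Finally, truncating a general $a\in t\mathcal A$ after $K$ terms changes $\Psi$ by at most $\frac12\sum_{k>K}a_k$, which tends to zero. ∎

By (10), (12) and Theorem 1, the best limiting mutual information of uncoded signaling is $J(t\gamma)$.

**Theorem 8.** Let $q_0=\kappa(t\gamma)$. Then $I^*(t)=J(t\gamma)$ if and only if

$$
(1+q_0+\dots+q_0^{k-1})\,\mu_k\le1\qquad\text{for all }k.\tag{14}
$$

For equal correlations, this condition is $\rho^2(1+q_0)\le1$.

*Proof:* Absorb $t$ into the energies, so that $t=1$. If (14) holds, then (4) shows that every $a\in\mathcal A$ satisfies

$$
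\Psi(a,q_0)\le\psi(q_0)+\frac\gamma2(1-q_0)=J(\gamma).
$$

Suppose instead that (14) fails for some $k$. For the sequence in (5), uniformly in $q$,

$$
\Psi(a,q)=\Big[\psi(q)+\frac\gamma2(1-q)\Big]+\frac{\eta\gamma\mu_k}2\Big[\mu_k(1-q^k)-(1-q)\Big]+O(\eta^2).
$$

On an open neighbourhood of $q_0$, the second bracket exceeds a positive constant, while the first is at least $J(\gamma)$. Outside this neighbourhood, the first bracket exceeds $J(\gamma)$ by a positive constant, by (10) and lower semicontinuity. Thus $\min_q\Psi(a,q)>J(\gamma)$ for small $\eta>0$.

For equal correlations, the condition for $k=2$ implies the others, since $1+q_0+\dots+q_0^{k-1}\le(1+q_0)^{k-1}$. ∎

## V. Numerical Results

The values in this section are evaluations of the formulas above.

### A. Comparison to the Maximal Correlation Bound

The standard converse gives $h(p_1)-h(P_e)\le(\gamma+E_{\rm tot})/2$. For a uniform source, a large network and a target $P_e=10^{-3}$, it requires a coherent SNR of about $1.37$. In Case A, Theorem 5 shows that the true requirement is $Q^{-1}(10^{-3})^2\approx9.55$, which is 8.4 dB higher.

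More generally, consider $L$ identical sensors in Case A and a fixed target $D\in(0,p_1)$. By Theorem 5 and monotonicity in the energy, the least energy per sensor and sample over all codes is

$$
(1+o(1))\,\frac{\bar e^{-1}(D)}{\rho^2L^2}.
$$

### B. Analysis of Cases Based on the Parameters

The threshold $\epsilon^*$ is approximately $0.146$, $0.131$ and $0.042$ for $p_1=0.5$, $0.3$ and $0.05$, respectively. Case A therefore becomes dominant for rare events. Table III lists the gain for a uniform source at the crossover probabilities used in [1].

**Table III: High SNR Coding Gain for Identical Sensors, $p_1=0.5$**

| $\epsilon$ | $\rho^2$ | Best parity size $k$ | $G$ | $G$ in dB |
|---|---|---|---|---|
| 0.15 | 0.49 | 1 | 1 | 0 |
| 0.10 | 0.64 | 2 | 1.28 | 1.07 |
| 0.05 | 0.81 | 5 | 2.15 | 3.33 |
| 0.01 | 0.9604 | 25 | 9.48 | 9.77 |

With several sensor types, the case also depends on the energy ratios. For $p_1=0.3$, $\epsilon_1=0.1$ and $\epsilon_2=0.15$, we have $\rho_1^2\approx0.599$ and $\rho_2^2\approx0.447$. Equal energies give $2\mu_2\approx1.06$, which is Case B. If $E_2=9E_1$, then $2\mu_2\approx0.98$, $3\mu_3\approx0.73$, and $k\mu_k\le k\rho_1^{2k-2}<1$ for $k\ge4$, which is Case A.

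## VI. Conclusions and Future Work

We determined exactly which large binary sensor networks lose nothing, at any SNR, by sending one constellation point per sample. In the remaining networks, coding gives a finite high SNR gain, which is attained without bandwidth expansion. In both cases, the limiting error probability is positive at every finite SNR, unlike that of a single perfect sensor.

Several questions remain. The correction term in Theorem 4 is small only when the total energy is small, so the optimal block code for the two sensor network of [1] is not determined here. In Case B, we found the high SNR exponent but not the exact error probability at each SNR. The codes in Theorem 6 use exhaustive decoding, and it would be useful to attain the same gain efficiently. Finally, the converse does not cover feedback from the fusion center.

## Appendix A: Proof of Proposition 3

Let $y=u/v$ and $\theta=\ln(p_0/p_1)$. We have $e(0)=p_1$ and, for $u>0$,

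$$
e(u)=p_0Q\Big(\frac{\sqrt y}2+\frac\theta{\sqrt y}\Big)+p_1Q\Big(\frac{\sqrt y}2-\frac\theta{\sqrt y}\Big).
$$

Hence $e$ is positive and $-u^{-1}\ln e(u)\to1/(8v)$. Differentiation shows that $-e'(u)$ is a positive constant times $y^{-1/2}\exp(-y/8-\theta^2/(2y))$. The logarithmic derivative of this expression in $y$ is

$$
\frac{4\theta^2-4y-y^2}{8y^2}.
$$

If $\theta=0$, then $e$ is convex and we take $u_0=0$. If $\theta>0$, then $e$ is first strictly concave and then strictly convex. The ratio $(p_1-e(u))/u$ is positive and tends to zero at both ends of $(0,\infty)$, so it has a maximizer $u_0$. The line through $(0,p_1)$ and $(u_0,e(u_0))$ lies below $e$ and is tangent to it at $u_0$. Thus $u_0$ lies in the convex range, and this segment followed by $e$ is the lower convex envelope. ∎

## Appendix B: Proof of (13)

We first state the result of Chen, Mourrat and Xia [17, Theorem 1.1 and the comments following it] in terms of mutual information. Let $\mathbf X\in\mathbb R^{n\times2}$ have i.i.d. bounded rows distributed as $\mathbf x$. Let $A$ be a fixed matrix with $2^K$ rows, and let

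$$
\mathbf Y=n^{-(K-1)/2}\,\mathbf X^{\otimes K}A+\mathbf Z,
$$

where $\mathbf Z$ has independent standard Gaussian entries. For positive semidefinite $2\times2$ matrices $M$ and $C$, define

$$
\mathsf H(M)=(AA^{\mathsf T})\cdot M^{\otimes K},\qquad
\phi(C)=C\cdot\mathbb E[\mathbf x^{\mathsf T}\mathbf x]-I(\mathbf x;\mathbf x\sqrt{2C}+\mathbf z).
$$

Here the dot is the entrywise inner product and $\mathbf z$ is standard Gaussian. Then

$$
\lim_{n\to\infty}\frac1nI(\mathbf X;\mathbf Y)=\frac12\mathsf H\big(\mathbb E[\mathbf x^{\mathsf T}\mathbf x]\big)-\sup_{M\succeq0}\inf_{C\succeq0}\Big\{\phi(C)-M\cdot C+\frac12\mathsf H(M)\Big\}.\tag{15}
$$

The norm bound assumed in [17] is met by rescaling $\mathbf X$ and $A$, which leaves (15) unchanged.

Take row $j$ of $\mathbf X$ to be $(\chi(X_j),1)$. For $1\le k\le K$, take column $k$ of $A$ to be $\sqrt{a_k}\,\mathbf e_1^{\otimes k}\otimes\mathbf e_2^{\otimes(K-k)}$, where $\mathbf e_1,\mathbf e_2$ are the standard basis vectors. Then $\mathbb E[\mathbf x^{\mathsf T}\mathbf x]$ is the identity, and

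$$
\mathsf H(M)=\sum_ka_kM_{11}^kM_{22}^{K-k},\qquad
\phi(C)=C_{11}+C_{22}-J(2C_{11}).
$$

Considering only diagonal $C$ shows that the infimum in (15) is $-\infty$ unless $M_{11},M_{22}\le1$. In that case it is at most $\frac12\xi(M_{11})-\psi(M_{11})$. Therefore

$$
\lim_{n\to\infty}\frac1nI(\mathbf X;\mathbf Y)\ge\min_q\Psi(a,q).
$$

It remains to compare $\mathbf Y$ with the code (8). The signal entries of $\mathbf Y$ are indexed by $k$ and $(j_1,\dots,j_K)$, and equal

$$
\sqrt{a_k/n^{K-1}}\ \chi(X_{j_1})\cdots\chi(X_{j_k}).
$$

The entries with a repetition among $j_1,\dots,j_k$ have total energy $O(1)$, so discarding them loses $O(1)$ mutual information. The others give $k!\,n^{K-k}$ independent noisy observations of each $\chi_S(X)$ with $|S|=k$. These are equivalent to one observation with SNR

$$
\frac{k!\,a_k}{n^{k-1}}\le\frac{na_k}{\binom nk}.
$$

They are therefore a degraded version of $F_a(X)+Z$, which proves (13). ∎
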